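\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal W}

\begin{document}

\title[Exact approximation rates in the length-biased model]{Exact rates of Gaussian and bootstrap approximation to the empirical process in the length-biased model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\alpha_n$ be the empirical process of the usual estimator, from length-biased data, of a continuous distribution with finite mean, and let $\alpha_{n,n}$ be its bootstrap version. We determine up to absolute constants the expected sup-norm Wasserstein distance between the bootstrap law and the law of $\alpha_n$. No estimator of this law has a smaller order of error uniformly over the sampling distributions dominated by twice the true one. When the reciprocal of an observation has finite variance, we also find the exact order in probability of the best coupling of $\alpha_{n,n}$ with its Gaussian limit. In particular, the rate $n^{-1/r}$, $r>4$, used by Zamini to bootstrap the $L_p$-statistic improves to $n^{1/(2r)-1/2}$, and in general no further. For independent resamples and a sampling distribution function of order $t^a$ at the origin, $a>2$, we obtain the best almost sure rate with its constant.
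\end{abstract}

\maketitle

\section{Introduction}

The global error of a kernel estimator $f_n$ of a density $f$, with bandwidth $h_n$, is often measured by a weighted integral of $|f_n-f|^p$. Cs\"org\H{o} and Horv\'ath \cite{CH} proved that this $L_p$-statistic is asymptotically normal for complete samples, and Mojirsheibani \cite{Mo} treated its bootstrap versions. In length-biased sampling an item from a distribution $F$ is observed with probability proportional to its size, so that the data have another distribution $G$ (Cox \cite{Cox}, Vardi \cite{Va}). For the kernel estimator of Jones \cite{Jo} in this model, the central limit theorem is due to Fakoor and Zamini \cite{FZ} and its bootstrap counterpart to Zamini \cite{Za}.

The argument of \cite{Za} rests on Lemma 2.2 of that paper. It states that if $G(t)=O(t^{2r})$ with $r>4$, then the bootstrapped length-biased empirical process $\alpha_{n,n}$ is within $O(n^{-1/r})$ of a process built from a Brownian bridge. This error has to be $o(h_n)$, and that requirement is the strongest bandwidth restriction in \cite{Za}.

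Several related upper bounds are known. For the original length-biased process $\alpha_n$, Horv\'ath \cite{Ho} obtained the almost sure rate $n^{-\lambda}$, for all $\lambda<1/2-1/q$, when $\int_0^\infty t^{-2}G^{1/q}(t)\,dt<\infty$ with $q>2$. For power laws, the small loss in his exponent can be removed, in probability, by the weighted approximations of Cs\"org\H{o} et al.\ \cite{CCHM} and Mason and van Zwet \cite{MZ}. The bootstrap analogue of S.~Cs\"org\H{o} and Mason \cite{CM}, which is used in \cite{Za}, is confined to exponents below $1/4$. Without weights, Cs\"org\H{o}, Horv\'ath and Kokoszka \cite{CHK} reached for the bootstrap, in an unconditional coupling, the rate $n^{-1/2}\log n$ of Koml\'os, Major and Tusn\'ady \cite{KMT}. See Cattaneo et al.\ \cite{CMU} for recent bootstrap couplings over classes of functions. We know of no matching lower bounds in the length-biased model.

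In this paper we find how far such approximations can go. For continuous $F$ with finite mean we define two explicit sequences $\rho_{n,1}\le\rho_{n,2}$. If $\int y^{-2}dG(y)<\infty$, so that the Gaussian limit exists, the best coupling with it has order $\rho_{n,2}$ (Theorem \ref{gauss}). Without this moment condition, the bootstrap estimates the law of $\alpha_n$ with expected sup-norm Wasserstein error of exact order $\rho_{n,1}$ (Theorem \ref{boot}). No other method does better uniformly over the distributions dominated by $2G$ (Theorem \ref{minimax}). These three results need neither a density nor regular variation. Under the assumptions of \cite{Za}, the optimal worst-case rate is $n^{1/(2r)-1/2}$ (Corollary \ref{cor}). For power laws and independent resamples, the almost sure rate has an unavoidable extra factor $\log n/\log\log n$ (Theorem \ref{as}). Our lower bounds concern the processes, and we do not determine the bandwidths for which the $L_p$-statistic itself is asymptotically normal.

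The upper bounds use the dyadic scheme of \cite{KMT}, localized as in \cite{MZ}. The idea of removing a random time change by a Haar basis adapted to it is taken from Merlev\`ede and Rio \cite{MR}, who treated a Poisson time change. Bounding coupling errors from below through short increments goes back to B\'artfai \cite{Ba} and Erd\H{o}s and R\'enyi \cite{ER}. The minimax bound uses two-point and hypercube priors in the manner of Le Cam and Assouad (see \cite{Ts}).

\section{Main results}

Let $F$ be a distribution function on $(0,\infty)$ with mean $\mu$, and let $Y_1,\dots,Y_n$ be independent with distribution function $G(t)=\mu^{-1}\int_0^t x\,dF(x)$. Draw $Y_1^*,\dots,Y_n^*$ from these observations with replacement, and denote the two empirical distribution functions by $G_n$ and $G_{n,n}$. Put
\[
F_n(t)=\mu_n\int_0^t y^{-1}dG_n(y),\qquad F_{n,n}(t)=\mu_{n,n}\int_0^t y^{-1}dG_{n,n}(y),
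\]
where $\mu_n$ and $\mu_{n,n}$ make the total masses equal to one. The processes of interest are
\[
\alpha_n=\sqrt n\,(F_n-F),\qquad \alpha_{n,n}=\sqrt n\,(F_{n,n}-F_n).
\]
If $\sigma=\mu^2\int y^{-2}dG(y)$ is finite, their Gaussian limit is
\[
\Gamma_B(t)=\mu\int_0^t y^{-1}dB(G(y))-\mu F(t)\int_0^\infty y^{-1}dB(G(y)),
\]
where $B$ is a Brownian bridge. The process $\Gamma_{n,n}$ of \cite{Za} is obtained from $\Gamma_B$ on replacing $\mu$ by $\mu_n$ and $F$ by $F_{n,n}$.

Let $Q$ be the left-continuous quantile function of $G$. The function $w(u)=\mu/Q(u)$, with $w(1)=w(1-)$, is nonincreasing and satisfies $\int_0^1w=1$ and $\int_0^1w^2=\sigma$. For $q=1,2$ define
\begin{equation}\label{rho}
\begin{gathered}
V_{n,q}=\Big(n\int_0^{1/n}w^q(u)\,du\Big)^{1/q},\qquad L_n=\sup_{1\le x\le n}w(x/n)\log x,\\
\rho_{n,q}=\rho_{n,q}(G)=n^{-1/2}(V_{n,q}+L_n).
\end{gathered}
\end{equation}
Note that $w(1/n)\le V_{n,1}\le V_{n,2}$.

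We write $\|\cdot\|$ for the supremum norm. For laws $P,P'$ on the Skorokhod space $D[0,\infty]$, let $\W(P,P')$ be the infimum of $E\|X-X'\|$ over all couplings of $X\sim P$ and $X'\sim P'$. The cost is lower semicontinuous for the Skorokhod topology, so $\W$ is measurable, and the gluing lemma gives the triangle inequality. Let $P_n^G$ be the law of $\alpha_n$ under $G$, and $P_{n,n}$ the conditional law of $\alpha_{n,n}$ given the data. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

Each result uses some of the following conditions. The last two are those placed on the distribution in \cite{Za}, where $\tau=\sup\{x:G(x)<1\}$ is finite.

\medskip
\noindent\textbf{Assumptions}

\noindent\textbf{A(1).} $F$ is continuous and $\mu<\infty$.

\noindent\textbf{A(2).} $\sigma<\infty$.

\noindent\textbf{A(3).} $G(t)=O(t^a)$ as $t\downarrow0$, for some $a>2$.

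\noindent\textbf{A(4).} $t^a=O(G(t))$ as $t\downarrow0$, for the same $a$.

\noindent\textbf{F(1).} $F$ has a density $f$, and $x^{-1/2}|(f^{1/2})'(x)|$ and $x^{-3/2}f^{1/2}(x)$ are bounded on $(0,\tau)$.

\noindent\textbf{G(1).} $x^{-2}G^{1/r}(x)$ is bounded on $(0,\tau)$, for some $r>4$.
\medskip

In the proofs we take $Y_i=Q(U_i)$ and $Y_i^*=Q(U_i^*)$, where the $U_i$ are uniform on $(0,1)$ and the $U_i^*$ are a bootstrap sample from them. Let $N(s)$ and $N^*(s)$ count the $U_i$ and the $U_i^*$ in $(0,s]$. Under A(1) our processes depend on $t$ only through $s=G(t)$, and regarding them as functions of $s\in[0,1]$ does not change their norms. The increment of a function $z$ over $I=(s_1,s_2]$ is written $z(I)$. Set
\[
\Omega(s)=\int_0^sw(u)\,du,\qquad \Lambda z=z-z(1)\Omega,\qquad M_B(s)=\int_0^sw\,dB.
\]
Then $F=\Omega\circ G$, $\|\Lambda z\|\le2\|z\|$ and $\Gamma_B=\Lambda M_B$. With $\bar w=n^{-1}\int w\,dN$ and $\bar w^*=n^{-1}\int w\,dN^*$,
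\begin{equation}\label{incr}
\begin{aligned}
\sqrt n\,\alpha_n(I)&=\frac1{\bar w}\int_Iw\,dN-n\Omega(I),\\
\sqrt n\,\alpha_{n,n}(I)&=\frac1{\bar w^*}\int_Iw\,dN^*-\frac1{\bar w}\int_Iw\,dN .
\end{aligned}
\end{equation}

\begin{theorem}\label{gauss}
Assume A(1) and A(2).

(i) For each $n\ge2$ one can construct the two samples together with a Brownian bridge $B_n$, independent of $Y_1,\dots,Y_n$, such that
\[
E\|\alpha_{n,n}-\Gamma_{B_n}\|\le C\rho_{n,2}.
\]

(ii) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that for any Brownian bridges $B_n$, whatever their joint law with the samples,
\[
\limsup_{n\to\infty}P\big(\|\alpha_{n,n}-\Gamma_{B_n}\|\le c_\varepsilon\rho_{n,2}\big)\le\varepsilon .
\]

Both statements hold for $\alpha_n$ too, without the independence in (i).
\end{theorem}

\begin{proof}
Lemma \ref{weighted} approximates both processes, with expected error at most $C\rho_{n,1}$, by a process of the form $\Gamma_B-\Lambda M_B(\cdot\wedge n^{-1})$. By \eqref{gtail}, the subtracted term has expected norm at most $Cn^{-1/2}V_{n,2}$. This proves (i).

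For (ii), let $\alpha$ be either process and put $\Delta_n=\sqrt n\|\alpha-\Gamma_{B_n}\|$. The function $w\cdot(1_I-\Omega(I))$ has integral zero, so
\begin{equation}\label{var}
\operatorname{Var}\Gamma_B(I)=\int_0^1w^2\,(1_I-\Omega(I))^2 .
\end{equation}

First take $I=(0,\delta/n]$ with $\delta=\varepsilon/6$. With probability at least $1-\delta$ we have $N(I)=0$, and then $\alpha(I)$ equals a nonrandom number by \eqref{incr}. For large $n$ we have $\Omega(I)\le1/2$, so \eqref{var} and the monotonicity of $w$ give $n\operatorname{Var}\Gamma_B(I)\ge\delta V_{n,2}^2/4$. Bounding the normal density by its maximum, we obtain
\begin{equation}\label{lowV}
P\big(\Delta_n\le\delta^{3/2}V_{n,2}\big)\le3\delta=\varepsilon/2 .
\end{equation}

Next choose $x=x_n\in(1,n]$ such that $\omega=w(x/n)$ satisfies $\omega\log x\ge L_n/2$. Since $w(\sqrt x/n)\log\sqrt x\le L_n$, this choice forces
\[
\omega\le w\le4\omega\qquad\text{on }(\sqrt x/n,\,x/n].
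\]
Let $\kappa,\lambda,k$ be as in Lemma \ref{cells}(ii). If $x$ is large, the last interval contains $\lfloor\sqrt x\rfloor$ disjoint cells of length $\lambda/n$. By that lemma, outside an event whose probability tends to zero as $x\to\infty$, some cell $I$ has $N(I)=k$ and $N^*(I)=18k$. Moreover $\bar w$ and $\bar w^*$ have mean one and variance at most $2\sigma/n$, so they lie in $[1/2,2]$ with probability tending to one. When all this occurs, \eqref{incr} gives
\[
\sqrt n\,\alpha_{n,n}(I)\ge9k\omega-8k\omega,\qquad \sqrt n\,\alpha_n(I)\ge k\omega/2-4\lambda\omega .
\]
Both bounds are at least $(\kappa/4)\,\omega\log x$.

On the other hand, for large $n$ and every cell, \eqref{var} gives
\[
n\operatorname{Var}\Gamma_B(I)\le16\omega^2\lambda(1+\sigma\lambda/n)\le25\omega^2\lambda .
\]
So with probability at least $1-x^{-1/2}$, all cells satisfy
\[
\sqrt n\,\Gamma_{B_n}(I)\le5\omega\sqrt{2\lambda\log x}=(\kappa/8)\,\omega\log x .
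\]
Hence there is $x_\varepsilon>1$, depending only on $\varepsilon$, such that
\[
P(\Delta_n<\kappa L_n/32)\le\varepsilon/2+o(1)
\]
along those $n$ with $x_n\ge x_\varepsilon$. For the other $n$ we have $L_n\le2V_{n,2}\log x_\varepsilon$. In both cases \eqref{lowV} completes the proof.
\end{proof}

For any bridge $B$,
\begin{equation}\label{hybrid}
\|\Gamma_{n,n}-\Gamma_B\|\le\big(2|\bar w^{-1}-1|+\|F_{n,n}-F\|\big)\|M_B\| .
\end{equation}
Under A(2) this is $O_P(n^{-1/2})$, by \eqref{max} and \eqref{crude}, while $L_n\ge w(1/2)\log(n/2)\to\infty$. Thus $\rho_{n,2}$ is also the exact order in probability of the best approximation by $\Gamma_{n,n}$.

We now compare the bootstrap directly with the law that it estimates. No Gaussian limit need exist.

\begin{theorem}\label{boot}
Under A(1), for every $n\ge2$,
\[
c\rho_{n,1}\le E\,\W(P_{n,n},P_n^G)\le C\rho_{n,1}.
\]
\end{theorem}

\begin{proof}
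In Lemma \ref{weighted} the bridge $B^*$ is independent of the data. Given the data, the pair $(\alpha_{n,n},\Gamma^{(n)}_{B^*})$ therefore couples $P_{n,n}$ with the fixed law of $\Gamma^{(n)}_B$. The upper bound follows from that lemma and the triangle inequality.

For the lower bound we use the following observation. Let $H$ be the length-biased version of a distribution $F^H$, and let $\mathcal I$ be a finite family of intervals. Suppose that a law $P$ is carried by paths with increment zero over each $I\in\mathcal I$. Then
\begin{equation}\label{gap}
2\W(P,P_n^H)\ge\sqrt n\,\min_{I\in\mathcal I}F^H(I)\cdot H^{\otimes n}(\text{some }I\in\mathcal I\text{ is empty}),
\end{equation}
where ``empty'' means free of sample points, and the right side is zero if $\mathcal I$ has no members. Indeed, $z\mapsto\max_{I\in\mathcal I}|z(I)|$ is $2$-Lipschitz and vanishes $P$-almost surely, whereas $\alpha_n(I)=-\sqrt nF^H(I)$ on an empty interval.

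Fix some disjoint cells. Let $\mathcal I$ consist of those left empty by the data, on which $\alpha_{n,n}$ has increment zero. Applying \eqref{gap} to $P_{n,n}$ and taking expectations, we get
\[
2E\,\W(P_{n,n},P_n^G)\ge\sqrt n\,\min_I\Omega(I)\cdot P(2n\text{ uniform points miss some cell}),
\]
the minimum being over all the cells. The single cell $(0,1/n]$ is missed with probability at least $1/16$, so $E\,\W\ge V_{n,1}/(32\sqrt n)$.

Let $x_0$ be a sufficiently large absolute constant. For $x_0\le x\le n$, the cells of Lemma \ref{cells}(i) fit into $(0,x/n]$, and one of them is missed with probability at least $1/2$. This gives $E\,\W\ge w(x/n)\log x/(32\sqrt n)$. For $1\le x<x_0$ we have $w(x/n)\log x\le V_{n,1}\log x_0$. The lower bound follows.
\end{proof}

Let $\mathcal N(G)$ be the set of distributions $H\ll G$ with $dH/dG\le2$. If $G$ satisfies A(1), so does each such $H$. By an estimator $\widehat P$ we mean any measurable map from samples to laws on $D[0,\infty]$. This covers weighted, smoothed and subsample bootstraps, as well as estimated Gaussian approximations.

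\begin{theorem}\label{minimax}
Under A(1), for every $n\ge2$,
\begin{align*}
\inf_{\widehat P}\sup_{H\in\mathcal N(G)}E_H\W(\widehat P,P_n^H)&\ge c\rho_{n,1}(G),\\
\sup_{H\in\mathcal N(G)}E_H\W(P_{n,n},P_n^H)&\le C\mu^{-1}Q(3/4)\,\rho_{n,1}(G).
\end{align*}
\end{theorem}

\begin{proof}
Let $H'$ be $G$ conditioned on $(Q(1/n),\infty)$. Then $H'\in\mathcal N(G)$ and $G^{\otimes n}\ge\frac14(H')^{\otimes n}$. By the triangle inequality and \eqref{gap}, applied to the interval $(0,Q(1/n)]$,
\begin{equation}\label{two}
E_G\W(\widehat P,P_n^G)+E_{H'}\W(\widehat P,P_n^{H'})\ge\tfrac14\W(P_n^{H'},P_n^G)\ge\frac{V_{n,1}}{32\sqrt n}.
\end{equation}

As before, it remains to obtain $c\,w(x/n)\log x/\sqrt n$ for $x_0\le x\le n$. Take the cells $I_1,\dots,I_m\subset(0,x/n]$ of the previous proof, and let $I_i^-,I_i^+$ be the halves of $I_i$. For $\theta\in\{-,+\}^m$, let $\phi_\theta$ equal $2$ on each $I_i^{\theta_i}$, $0$ on the opposite halves, and $1$ elsewhere. Let $H_\theta\in\mathcal N(G)$ be the law of $Q(U)$ when $U$ has density $\phi_\theta$. Since $\int w\phi_\theta\le2$, on the $s$-scale we have
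\[
F^{H_\theta}(I_i^{\theta_i})=\frac{2\Omega(I_i^{\theta_i})}{\int w\phi_\theta}\ge\frac{w(x/n)\log x}{16n}=:\delta .
\]

Choose $\theta$ uniformly and draw the data from $H_\theta$. Given the data, the coordinates of $\theta$ at occupied cells are determined, and the others are independent fair signs. Obtain $\theta'$ by tossing the latter again. Then $\theta$ and $\theta'$ have the same conditional law, and therefore
\[
2E\,\W(\widehat P,P_n^{H_\theta})\ge E\,\W(P_n^{H_{\theta'}},P_n^{H_\theta}).
\]
Apply \eqref{gap} with $\mathcal I=\{I_i^{\theta_i}:\theta_i\ne\theta_i'\}$, realizing the probability there by a second sample from $H_\theta$. The counts in the whole cells $I_i$ have the same law under every $H_\theta$ as under $G$. So with probability at least $1/2$ some cell is missed by both samples. For the first such cell, $\theta_i'\ne\theta_i$ with conditional probability $1/2$. The right side of the last display is thus at least $\sqrt n\,\delta/8$. This proves the first inequality.

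For the second, let $H\in\mathcal N(G)$. It has mass at least $1/2$ on $(0,Q(3/4)]$, so the mean of $F^H$, namely $(\int y^{-1}dH)^{-1}$, is at most $2Q(3/4)$. Its quantile function at $u$ is at least $Q(u/2)$. Its weight function is therefore at most $2\mu^{-1}Q(3/4)\,w(u/2)$. Now
\[
n\int_0^{1/n}w(u/2)\,du\le2V_{n,1},\qquad w\Big(\frac x{2n}\Big)\log x\le2V_{n,1}\log4+2L_n,
\]
as one sees by treating $1\le x\le4$ and $4<x\le n$ separately. Apply Theorem \ref{boot} to $H$.
\end{proof}

The class $\mathcal N(G)$ imposes no smoothness. In the setting of \cite{Za}, however, the lower bound persists when F(1) is required.

\begin{corollary}\label{cor}
Let $r>4$.

(i) Under A(1) and G(1), the bridges can be chosen so that
\[
\|\alpha_{n,n}-\Gamma_{n,n}\|=O_P(n^{1/(2r)-1/2}).
\]
For $G(t)=t^{2r}$ on $[0,1]$, which satisfies F(1) and G(1), no choice of bridges gives $o_P$ in place of $O_P$.

(ii) Let $\mathcal G$ consist of the distributions with $\tau=1$ that satisfy F(1) and G(1) with a fixed bound $A$, sufficiently large in terms of $r$. Then, as $n\to\infty$,
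\[
\inf_{\widehat P}\sup_{H\in\mathcal G}E_H\W(\widehat P,P_n^H)\asymp n^{1/(2r)-1/2},
\]
and the bootstrap attains this order.
\end{corollary}

\begin{proof}
If the bound in G(1) is $A$, then $w(u)\le\mu A^{1/2}u^{-1/(2r)}$, so $\rho_{n,2}=O(n^{1/(2r)-1/2})$. This is uniform on $\mathcal G$, where $\mu\le1$. For $G(t)=t^{2r}$ we have $V_{n,1}\ge\mu n^{1/(2r)}$. Theorems \ref{gauss} and \ref{boot}, with \eqref{hybrid}, give (i) and the upper bound in (ii).

For the lower bound keep $G(t)=t^{2r}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $dH'=z^{-1}\chi^2(n^{1/(2r)}t)\,dG$, where the normalizing constant satisfies $z\ge1-4^r/n$. The square root of the density of $F^{H'}$ is a bounded multiple of $t^{r-1}\chi(n^{1/(2r)}t)$, whose derivative is $O(t^{r-2})$ uniformly in $n$. Hence $G,H'\in\mathcal G$ for large $n$. The law $H'$ has no mass on $(0,Q(1/n)]$, and $G^{\otimes n}\ge z^n(H')^{\otimes n}$ with $\liminf z^n>0$. The argument for \eqref{two} now applies, with a constant depending on $r$.
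\end{proof}

The lemma in \cite{Za} is stated almost surely, although its proof gives bounds in probability. An almost sure statement needs a joint law for the resamples. We take one infinite sequence $Y_1,Y_2,\dots$ and assume that, given this sequence, the bootstrap samples for different $n$ are independent. Write $Y_{1:n}=\min_{i\le n}Y_i$.

\begin{theorem}\label{as}
Assume A(1), A(3) and A(4), with resamples as just described. For any Brownian bridges $B_n$ on the same probability space,
\begin{equation}\label{aslim}
\limsup_{n\to\infty}\frac{\sqrt n\,Y_{1:n}\log\log n}{\mu\log n}\,\|\alpha_{n,n}-\Gamma_{B_n}\|\ge1\quad\text{a.s.}
\end{equation}
There is a construction, with bridges independent of the data, for which equality holds. Without A(4), this construction still gives
\[
\|\alpha_{n,n}-\Gamma_{B_n}\|=O(n^{1/a-1/2+\delta})\quad\text{a.s.}
\]
for every $\delta>0$. All these statements hold also with $\Gamma_{n,n}$ in place of $\Gamma_{B_n}$.
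\end{theorem}

\begin{proof}
Constants in this proof may depend on $G$. By A(3), $w(u)\le Cu^{-1/a}$. For large $n$ put
\[
l_n=\log\log n,\qquad b_n=\frac{\log n}{l_n},\qquad s_n=\frac{l_n^{2a}}n,\qquad \gamma_n=\frac{n^{1/a}\log n}{l_n^2},
\]
and let $\omega_n=w(U_{1:n})=\mu/Y_{1:n}$. Almost surely,
\begin{equation}\label{small}
nU_{1:n}=O(l_n),\qquad N(s_n)=O(l_n^{2a}),\qquad \omega_n=O(n^{1/q})\quad(2<q<a).
\end{equation}
The first two follow from the Borel--Cantelli lemma on the blocks $2^j\le n<2^{j+1}$, using $P(U_{1:2^j}>2^{1-j}\log j)\le j^{-2}$ and Chernoff's inequality. The third follows from $\int w^q<\infty$. Under A(4) we have $w(u)\ge cu^{-1/a}$ near zero, and hence
\begin{equation}\label{negl}
\gamma_n=o(\omega_nb_n)\quad\text{a.s.}
\end{equation}

Given the data, $N^*(s_n)\ge k$ has probability at most $(eN(s_n)/k)^k$. For $k=\lceil(1+\varepsilon)b_n\rceil$ this is at most $n^{-1-\varepsilon+o(1)}$. Therefore
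\begin{equation}\label{count}
N^*(s_n)\le(1+o(1))b_n\quad\text{a.s.}
\end{equation}
Also $n\Omega(s_n)^2\le n\int_0^{s_n}w^2\le Cn^{2/a}l_n^{2a}$. By \eqref{gtail} and the Borel--Cantelli lemma, any sequence of bridges satisfies, almost surely,
\begin{equation}\label{gsmall}
\|M_{B_n}\|=O(\sqrt{\log n}),\qquad \sqrt n\sup_{s\le s_n}\big(|M_{B_n}(s)|+|\Gamma_{B_n}(s)|\big)=O(\gamma_n).
\end{equation}

For the construction, draw the $n$th resample and $B_n=B^*$ from their conditional law given $U_1,\dots,U_n$ in Lemma \ref{coupling}, independently for different $n$. By \eqref{c3}, $\|D^*\|=O(\log n)$ almost surely. So \eqref{parts} yields
\[
\sup_{s\ge s_n}\Big|\int_{(s_n,s]}w\,dD^*\Big|\le2w(s_n)\|D^*\|=O(\gamma_n).
\]
Let $S,S^*$ be as in Lemma \ref{linear}, and put $A_n(s)=\int_{(0,s\wedge s_n]}w\,dN^*$. Together with \eqref{gsmall}, the last bound gives
\[
\|S^*-\sqrt nM_{B_n}-A_n\|\le\omega_nN(s_n)+O(\gamma_n).
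\]
Because $A_n$ is nonnegative and nondecreasing, $\|\Lambda A_n\|\le A_n(1)\le\omega_nN^*(s_n)$. These bounds and \eqref{small}, \eqref{count}, \eqref{gsmall} show that $\|S^*\|=O(\sqrt{n\log n})$.

As $n$ varies, $\|S\|$ is a submartingale, with second moment at most $16n\sigma$ by \eqref{max}. Doob's inequality on dyadic blocks then gives
\begin{equation}\label{SS}
\|S\|+\|S^*\|=O(\sqrt n\log n)\quad\text{a.s.}
\end{equation}
The remainder in \eqref{lin} is thus $O(\log^2n)$, and we arrive at
\[
\sqrt n\,\|\alpha_{n,n}-\Gamma_{B_n}\|\le(1+o(1))\,\omega_nb_n+O(\gamma_n)\quad\text{a.s.}
\]
By \eqref{small} and \eqref{negl}, this gives both upper bounds.

Now let the bridges be arbitrary. Statement \eqref{SS} involves only the samples, so it remains true, and $\bar w,\bar w^*\to1$ almost surely. Let $m_n$ be the number of times $Y_{1:n}$ occurs in the $n$th resample. The $m_n$ are independent binomial $(n,1/n)$ variables, and $P(m_n=k)\ge k^{-k}/4$ for $1\le k\le n$. For $k=\lceil(1-\varepsilon)b_n\rceil$ these probabilities have an infinite sum, so $\limsup m_n/b_n\ge1$ almost surely. By \eqref{incr},
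\[
\sqrt n\,\alpha_{n,n}(U_{1:n})=\omega_n\big(m_n/\bar w^*-1/\bar w\big).
\]
Eventually $U_{1:n}\le s_n$, so \eqref{gsmall} and \eqref{negl} prove \eqref{aslim}.

Finally, \eqref{hybrid}, \eqref{crude}, \eqref{gsmall} and \eqref{SS} give $\sqrt n\|\Gamma_{n,n}-\Gamma_{B_n}\|=O(\log^{3/2}n)=O(\gamma_n)$ almost surely.
\end{proof}

Evaluating \eqref{rho} gives some further consequences under A(1).

(a) We have $L_n\ge\frac12w(n^{-1/2})\log n$. Hence the classical rate $n^{-1/2}\log n$ holds in Theorems \ref{gauss} and \ref{boot} if and only if $G$ vanishes near the origin. Exponential moments of $1/Y_1$ do not suffice: if $\log(1/G(t))\asymp t^{-b}$ at zero with $b>0$, both rates are $n^{-1/2}(\log n)^{1+1/b}$.

(b) If $G(t)\asymp t^2(\log(1/t))^{-b}$ at zero with $b>1$, then
\[
\rho_{n,1}\asymp(\log n)^{-b/2},\qquad \rho_{n,2}\asymp(\log n)^{(1-b)/2}.
\]
Here the bootstrap is closer to the law of $\alpha_n$ than the true Gaussian limit is, by a factor of order $\sqrt{\log n}$.

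(c) We have $\rho_{n,1}\to0$ if and only if $w(u)=o(u^{-1/2})$, that is, $G(t)=o(t^2)$. Exactly in this case can the law of $\alpha_n$ be estimated with expected $\W$-error tending to zero uniformly on $\mathcal N(G)$.

\section*{Appendix}

We collect here the lemmas used above, beginning with three standard facts.

First, if $X_1,\dots,X_n$ are i.i.d.\ real random variables, symmetrization and Doob's inequality give
\begin{equation}\label{max}
E\sup_s\Big|\sum_{i=1}^n\big(\phi(X_i)1_{\{X_i\le s\}}-E[\phi(X_i)1_{\{X_i\le s\}}]\big)\Big|^2\le16nE\phi^2(X_1).
\end{equation}

Second, representing a bridge as $W(s)-sW(1)$ with $W$ a Wiener process, and using $\Omega(s_0)^2\le\int_0^{s_0}w^2$, we get under A(2)
\begin{equation}\label{gtail}
P\Big(\sup_{s\le s_0}|M_B(s)|>2y\Big(\int_0^{s_0}w^2\Big)^{1/2}\Big)\le4e^{-y^2/2}.
\end{equation}

Third, the binomial $(n,\pi)$ and Poisson $(n\pi)$ laws are within $\pi$ in total variation (Barbour and Hall \cite{BH}). By conditioning on the total, the counts of an i.i.d.\ sample in disjoint cells of total probability $\pi$ are also within $\pi$ of independent Poisson counts with the same means.

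\begin{lemma}\label{cells}
Let $I_1,\dots,I_m\subset(0,1]$ be disjoint intervals of length $\lambda/n$, where $m=\lfloor\sqrt x\rfloor$. The following events have probability tending to one as $x\to\infty$, uniformly in $n\ge x$ and in the position of the intervals.

(i) For $\lambda=\frac18\log x$: some $I_i$ contains none of $2n$ independent uniform points.

(ii) For $\kappa=1/3200$, $\lambda=\kappa^3\log x$ and $k=\lceil\kappa\log x\rceil$: some $I_i$ has $N(I_i)=k$ and $N^*(I_i)=18k$.
\end{lemma}

\begin{proof}
The total length $\pi=m\lambda/n$ is at most $x^{-1/2}\log x$. In (i), at a cost $\pi$, we may take the cells to be empty independently with probability $e^{-2\lambda}=x^{-1/4}$.

In (ii), apply the Poisson approximation to $N^*$ given the data, and then to $N$. At a cost $2\pi$, the pairs $(N(I_i),N^*(I_i))$ become independent, with $N(I_i)$ Poisson $(\lambda)$ and $N^*(I_i)$ conditionally Poisson $(N(I_i))$. For large $x$ we have $\lambda\le k\le2\kappa\log x$. Using $j!\le j^j$, the probability of the pair $(k,18k)$ is at least
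\[
e^{-\lambda-k}(\lambda/k)^k18^{-18k}\ge x^{-2\kappa\{2+\log(2/\kappa^2)+18\log18\}}\ge x^{-1/4}.
\]
In both cases the event fails with probability at most $2\pi+\exp(-mx^{-1/4})$.
\end{proof}

\begin{lemma}\label{linear}
Assume A(1). Let
\[
S(s)=\int_{(0,s]}w\,dN-n\Omega(s),\qquad S^*(s)=\int_{(0,s]}w\,d(N^*-N),
\]
and define $S_1,S_1^*$ in the same way with $w1_{(1/n,1]}$ in place of $w$. With $\psi(x)=\min(x,x^2/n)$,
\begin{gather}
n\|F_{n,n}-F\|\le2\|S+S^*\|,\label{crude}\\
\|\sqrt n\,\alpha_n-\Lambda S\|+\|\sqrt n\,\alpha_{n,n}-\Lambda S^*\|\le6\psi(\|S\|+\|S^*\|),\label{lin}\\
E\|\sqrt n\,\alpha_n-\Lambda S_1\|+E\|\sqrt n\,\alpha_{n,n}-\Lambda S_1^*\|\le CV_{n,1}.\label{linE}
\end{gather}
\end{lemma}

\begin{proof}
On the $s$-scale, $F_n=(n\Omega+S)/(n+S(1))$, which can be written $n(F_n-\Omega)=S-S(1)F_n$. It follows that $\|F_n-\Omega\|\le\min(1,2\|S\|/n)$ and
\[
\|n(F_n-\Omega)-\Lambda S\|=|S(1)|\,\|F_n-\Omega\|\le2\psi(\|S\|).
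\]
The same holds with $F_{n,n}$ and $S+S^*$. This proves \eqref{crude} and, by subtraction, \eqref{lin}.

Each of $E\|S-S_1\|$ and $E\|S^*-S_1^*\|$ is at most $2V_{n,1}$. By \eqref{max}, applied conditionally in the second case, each of $E\|S_1\|^2$ and $E\|S_1^*\|^2$ is at most
\[
16n\int_{1/n}^1w^2\le16n\,w(1/n)\le16nV_{n,1}.
\]
Since $\psi(x+y)\le2x+4y^2/n$, \eqref{linE} follows.
\end{proof}

The next construction does not depend on $G$. Its pointwise bound \eqref{c1} is smaller than the uniform bound \eqref{c3} would suggest, and this is what gives the exact order for every weight $w$.

\begin{lemma}\label{coupling}
Let $n\ge2$ and $\ell(s)=1+\log^+(ns)$. One can construct the two samples and Brownian bridges $B,B^*$, with $B^*$ independent of $U_1,\dots,U_n$, so that $D(s)=N(s)-ns-\sqrt nB(s)$ satisfies
\begin{align}
&ED(s)^2\le C\ell(s),&&0\le s\le1,\label{c1}\\
&P(|D(s)|>Cy)\le Ce^{-y},&&0\le s\le1,\ y\ge\ell(s),\label{c2}\\
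&P\big(|D(s)|>C(\ell(s)+y)\text{ for some }s\big)\le Ce^{-y},&&y\ge0,\label{c3}
\end{align}
and $D^*=N^*-N-\sqrt nB^*$ satisfies the same three bounds.
\end{lemma}

\begin{proof}
\emph{Step 1: oscillations.} For an interval $I$ we have $Ee^{N^*(I)/2}\le Ee^{N(I)}\le e^{2n|I|}$. Combined with the Gaussian tail of the oscillation of a bridge, this shows that in any construction
\begin{equation}\label{osc}
P\big(\operatorname{osc}_ID+\operatorname{osc}_ID^*>Cy\big)\le Ce^{-y}\qquad(y\ge1,\ n|I|\le32y).
\end{equation}
To deduce \eqref{c3} from \eqref{c2}, apply \eqref{c2} at $k/n$ and \eqref{osc} on $[(k-1)/n,k/n]$, with $y+2\ell(k/n)$ in place of $y$, and sum over $k$. Also by \eqref{osc}, it suffices to prove \eqref{c1} and \eqref{c2} when $s$ is a positive multiple of $2^{-J}$, where $J=\lfloor\log_2n\rfloor$.

\emph{Step 2: the original sample.} A dyadic interval $I=(k2^{-j},(k+1)2^{-j}]$ has level $j$ and halves $I^-,I^+$. Let $T_I$ be the tent function on $I$ with height one at the midpoint. Start from a bridge $B$. The variables $Z_I=|I|^{-1/2}(B(I^-)-B(I^+))$ are independent standard normals.

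Put $N((0,1])=n$. For levels below $J$, successively let $N(I^-)$ be the binomial $(N(I),1/2)$ quantile transform of $Z_I$, and $N(I^+)=N(I)-N(I^-)$. Place the points independently and uniformly within the intervals of level $J$, and label them in random order. This produces an i.i.d.\ uniform sample. For $d_I=N(I^-)-N(I)/2$, Tusn\'ady's inequalities (Bretagnolle and Massart \cite{BM}) state that
\begin{equation}\label{tus}
|d_I|\le1+\tfrac12\sqrt{N(I)}\,|Z_I|,\qquad \big|d_I-\tfrac12\sqrt{N(I)}\,Z_I\big|\le1+Z_I^2/8 .
\end{equation}

Fix $s$, and let $I_j$ be the interval of level $j$ containing it. Abbreviate $N(I_j)$, $d_{I_j}$, $Z_{I_j}$, $T_{I_j}(s)$ to $N_j,d_j,Z_j,T_j$, and set
\[
\lambda_j=n2^{-j},\quad \zeta_j=1+|Z_j|,\quad \eta_j^2=\sum_{i\le j}2^{-(j-i)/2}\zeta_i^2,\quad \Xi=\sum_{j<J}T_j\eta_j^2 .
\]
Clearly $E\eta_j^4\le C$. Since $0\le T_j\le\min(1,2^{j+1}s)$, we have $\sum_{j<J}T_j\le C\ell(s)$. Thus $\Xi=\sum_ic_i\zeta_i^2$ with $0\le c_i\le4$ and $\sum_ic_i\le C\ell(s)$. As $Ee^{t\zeta_i^2}\le e^{6t}$ for $0\le t\le1/8$,
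\begin{equation}\label{Xi}
E\,\Xi\le C\ell(s),\qquad P(\Xi>Cy)\le e^{-y}\quad(y\ge\ell(s)).
\end{equation}

By \eqref{tus}, $|d_j|\le\sqrt{N_j}\,\zeta_j$; this is trivial if $N_j=0$. Hence $a_j=|\sqrt{N_j}-\sqrt{\lambda_j}|$ satisfies $a_0=0$ and $a_{j+1}\le2^{-1/2}a_j+\sqrt2\,\zeta_j$. The Cauchy--Schwarz inequality gives $a_j\le C\eta_j$. The expansion of $D$ in tent functions is
\[
D(s)=\sum_{j<J}T_je_j,\qquad e_j=d_j-\tfrac12\sqrt{\lambda_j}\,Z_j,
\]
and \eqref{tus} yields $|e_j|\le1+Z_j^2/8+a_j|Z_j|/2\le C\eta_j^2$. So $|D(s)|\le C\Xi$, which gives \eqref{c2}. The $e_j$ are martingale differences for the filtration generated by $Z_0,Z_1,\dots$. Therefore $ED(s)^2\le C\sum_jT_j^2$, which gives \eqref{c1}.

\emph{Step 3: the bootstrap sample.} Let $\mathcal F$ be the $\sigma$-field generated by the construction in Step 2, and mark an independent copy of that construction by tildes. Let $U_i^*$ be the order statistic of $U_1,\dots,U_n$ with rank $\lceil n\widetilde U_i\rceil$. This is a bootstrap sample, and
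\[
N^*(s)-N(s)=X(s)+\widetilde D(N(s)/n),\qquad X(s)=\sqrt n\,\widetilde B(N(s)/n).
\]
The term $\widetilde D(N(s)/n)$ obeys \eqref{c1} and \eqref{c2}. To see this, condition on $N(s)$ and use $E\log^+N(s)\le\log(1+ns)$ and $P(N(s)>e^{2y})\le e^{-y}$ for $y\ge\ell(s)$. It remains to approximate $X$.

For $I$ of level below $J$, put $v_I=(N(I^-)N(I^+)/N(I))^{1/2}$, with the convention $0/0=0$. If $v_I>0$, define
\[
g_I=v_I\Big(\frac{1_{I^-}}{N(I^-)}-\frac{1_{I^+}}{N(I^+)}\Big),\qquad Z_I^*=\int g_I\,dX .
\]
In $L^2(dN)$ the $g_I$ are orthonormal and orthogonal to constants. Together with the constants they span the functions that are constant on each interval of level $J$. Given $\mathcal F$, the integrals $\int g\,dX$ are centered and jointly normal, with covariances $\int gg'\,dN-n^{-1}\int g\,dN\int g'\,dN$. Hence the $Z_I^*$ are conditionally independent standard normals. For all other dyadic intervals take new independent standard normals $Z_I^*$. Then $B^*=\sum_I\frac12|I|^{1/2}Z_I^*T_I$ is a Brownian bridge independent of $\mathcal F$.

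Put
\[
\widehat T_j=\frac{N(I_j^-\cap(0,s])}{N(I_j^-)}-\frac{N(I_j^+\cap(0,s])}{N(I_j^+)},\qquad v_j=v_{I_j}.
\]
Expanding $1_{(0,s]}$ in the above basis gives $X(s)=\sum_{j<J}v_j\widehat T_jZ^*_{I_j}$. Given $\mathcal F$, the difference $X(s)-\sqrt nB^*(s)$ is therefore centered normal with variance
\[
\Sigma=\sum_{j<J}\big(v_j\widehat T_j-\tfrac12\sqrt{\lambda_j}\,T_j\big)^2 .
\]
From $v_j^2=N_j/4-d_j^2/N_j$ we get $|v_j-\frac12\sqrt{\lambda_j}|\le\zeta_j+a_j/2\le C\eta_j$. Let $\pi_j$ be the fraction of the length of $I_{j+1}$ lying in $(0,s]$, and set
\[
\xi_j=N(I_{j+1}\cap(0,s])-\pi_jN_{j+1}.
\]
If $v_j>0$, then $|\widehat T_j-T_j|=|\xi_j|/N_{j+1}$ and $v_j^2\le N_{j+1}$. Consequently
\begin{equation}\label{Sigma}
\Sigma\le C\Xi+2\sum_{j<J}\xi_j^2/N_{j+1}.
\end{equation}
Given $N_{j+1}$, the variable $\xi_j$ is a centered binomial. Its variance is $N_{j+1}\pi_j(1-\pi_j)\le N_{j+1}T_j$, because $T_j$ equals $\pi_j$ or $1-\pi_j$. Thus $E\Sigma\le C\ell(s)$, and \eqref{c1} holds for $D^*$.

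Finally let $y\ge\ell(s)$. If $n<16y$, then \eqref{c2} follows from \eqref{osc}. Otherwise choose $k$ with $16y\le\lambda_k<32y$. By \eqref{osc} we may round $s$ down and assume that it is a positive multiple of $2^{-k}$. The tent expansion of $N$ on $I_{j+1}$ then reads $\xi_j=\sum_{j<i<k}T_id_i$; in particular $\xi_j=0$ for $j\ge k-1$. By Chernoff's inequality, $\lambda_j/2\le N_j\le2\lambda_j$ for all $j\le k$, outside an event of probability at most $2\sum_{j\le k}e^{-\lambda_j/8}\le Ce^{-y}$. When these inequalities hold,
\[
\frac{\xi_j^2}{N_{j+1}}\le C\Big(\sum_{j<i<k}2^{-(i-j)/2}T_i\zeta_i\Big)^2\le C\sum_{j<i<k}2^{-(i-j)/2}T_i\zeta_i^2 ,
\]
and \eqref{Sigma} gives $\Sigma\le C\Xi$. By \eqref{Xi}, $P(\Sigma>Cy)\le Ce^{-y}$. The conditional normal tail bound now proves \eqref{c2} for $D^*$.
\end{proof}

\begin{lemma}\label{weighted}
Assume A(1), and let $\Gamma_B^{(n)}=\Lambda\big(\int_0^{\,\cdot}w1_{(1/n,1]}\,dB\big)$. In the construction of Lemma \ref{coupling},
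\[
E\|\alpha_n-\Gamma_B^{(n)}\|+E\|\alpha_{n,n}-\Gamma^{(n)}_{B^*}\|\le C\rho_{n,1}.
\]
\end{lemma}

\begin{proof}
Put $R=V_{n,1}+L_n$, so that $w\ell\le R$ on $[1/n,1]$. By \eqref{linE}, it is enough to show that
\[
E\sup_{s\ge1/n}\Big|\int_{(1/n,s]}w\,dD\Big|\le CR,
\]
and the same for $D^*$. Define a measure $\nu$ by $\nu[u,s)=w(u)-w(s)$. For $0<s_0\le s$, integration by parts gives
\begin{equation}\label{parts}
\int_{(s_0,s]}w\,dD=w(s)D(s)-w(s_0)D(s_0)+\int_{[s_0,s)}D\,d\nu .
\end{equation}
Take $s_0=1/n$. The first two terms are each bounded by $R\sup_u|D(u)|/\ell(u)$, whose expectation is at most $CR$ by \eqref{c3}. For the third, \eqref{c1} and Fubini's theorem give
\begin{align*}
E\int_{[1/n,1)}|D|\,d\nu&\le C\int_{[1/n,1)}\sqrt\ell\,d\nu\le C\Big(w(1/n)+\int_{1/n}^1w\,d\sqrt\ell\Big)\\
&\le CR\Big(1+\int_1^\infty y^{-2}dy\Big).
\end{align*}
The same argument applies to $D^*$.
\end{proof}

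\begin{thebibliography}{99}

\bibitem{BH} Barbour, A. D. and Hall, P. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{95}: 473--480 (1984).

\bibitem{Ba} B\'artfai, P. Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.} \textbf{1}: 161--168 (1966).

\bibitem{BM} Bretagnolle, J. and Massart, P. Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.} \textbf{17}: 239--256 (1989).

\bibitem{CMU} Cattaneo, M. D., Masini, R. P. and Underwood, W. G. Higher-order Yurinskii coupling. arXiv:2611.41795 (2026).

\bibitem{Cox} Cox, D. R. Some sampling problems in technology. In \emph{New Developments in Survey Sampling} (N. L. Johnson and H. Smith, eds.). Wiley, New York (1969).

\bibitem{CCHM} Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D. M. Weighted empirical and quantile processes. \emph{Ann. Probab.} \textbf{14}: 31--85 (1986).

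\bibitem{CH} Cs\"org\H{o}, M. and Horv\'ath, L. Central limit theorems for $L_p$-norms of density estimators. \emph{Probab. Theory Related Fields} \textbf{80}: 269--291 (1988).

\bibitem{CHK} Cs\"org\H{o}, M., Horv\'ath, L. and Kokoszka, P. Approximation for bootstrapped empirical processes. \emph{Proc. Amer. Math. Soc.} \textbf{128}: 2457--2464 (2000).

\bibitem{CM} Cs\"org\H{o}, S. and Mason, D. M. Bootstrapping empirical functions. \emph{Ann. Statist.} \textbf{17}: 1447--1471 (1989).

\bibitem{ER} Erd\H{o}s, P. and R\'enyi, A. On a new law of large numbers. \emph{J. Analyse Math.} \textbf{23}: 103--111 (1970).

\bibitem{FZ} Fakoor, V. and Zamini, R. $L_p$ distance for kernel density estimator in length-biased data. \emph{Comm. Statist. Theory Methods} \textbf{46} (2017).

\bibitem{Ho} Horv\'ath, L. Estimation from a length-biased distribution. \emph{Statist. Decisions} \textbf{3}: 91--113 (1985).

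\bibitem{Jo} Jones, M. C. Kernel density estimation for length biased data. \emph{Biometrika} \textbf{78}: 511--519 (1991).

\bibitem{KMT} Koml\'os, J., Major, P. and Tusn\'ady, G. An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{32}: 111--131 (1975).

\bibitem{MZ} Mason, D. M. and van Zwet, W. R. A refinement of the KMT inequality for the uniform empirical process. \emph{Ann. Probab.} \textbf{15}: 871--884 (1987).

\bibitem{MR} Merlev\`ede, F. and Rio, E. Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.} \textbf{20}, no.~14 (2015).

\bibitem{Mo} Mojirsheibani, M. Some approximations to $L_p$-statistics of kernel density estimators. \emph{Statistics} \textbf{41}: 203--220 (2007).

\bibitem{Ts} Tsybakov, A. B. \emph{Introduction to Nonparametric Estimation}. Springer, New York (2009).

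\bibitem{Va} Vardi, Y. Nonparametric estimation in renewal processes. \emph{Ann. Statist.} \textbf{10}: 772--785 (1982).

\bibitem{Za} Zamini, R. A bootstrap approximation to $L_p$-statistic of kernel density estimator in length-biased model. arXiv:1705.09900 (2017).

\end{thebibliography}

\end{document}
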